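\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The Cost of Seed-Set Expansion in Hypergraphs\\ and the Kesten--Stigum Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much work is needed to expand a seed into its community in sparse graph and hypergraph block models with many communities. Let the communities have size $k$, much smaller than the number of vertices. Above the Kesten--Stigum bound, time $O(k)$ suffices. Below it, the optimal cost is $\Theta(k^{\theta/2})$ for an explicit exponent $\theta>2$. The lower bound is unconditional and holds for all adaptive algorithms that see entire hyperedges, while the matching algorithm reads only the clique-expansion and the hyperedge sizes. With $s$ seeds, the cost below the Kesten--Stigum bound is $s(k/s)^{\theta/2}$ up to logarithmic factors.
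\end{abstract}

\section{Introduction}

Random walks are the standard tool for finding a community in a large network from a few of its members, called seeds. A walk started at the seeds tends to stay in their community, and it can be computed without reading the whole network~\cite{ACL,ST}. Kloumann, Ugander and Kleinberg~\cite{KUK} used the stochastic block model (SBM) to decide how the landing probabilities (LPs) of the walk should be combined into a generalized PageRank; see also~\cite{LCM}. Chien, Li and Milenkovic~\cite{CLM} carried this program over to the hypergraph SBM (hSBM). They compared walks on the clique-expansion with higher-order tensor walks, and asked which combination of the two best balances accuracy against computational cost.

The analysis in~\cite{CLM} compares particular walks in a dense model with two blocks, where the target is half of the network. Seed-set expansion is mostly used when the network is sparse and the target is small. In that regime the underlying question is how much of the network \emph{any} method must read, and whether higher-order information reduces this amount. Worst-case results on local clustering~\cite{ACL,ST,OT,FLY} do not answer it. They are informative for targets of small conductance, whereas a community in a sparse SBM has constant conductance, which may be close to one.

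For algorithms that read the entire input, the central quantity is the Kesten--Stigum (KS) bound. With a fixed number of communities, it is the conjectured limit of polynomial-time recovery for graphs~\cite{DKMZ} and hypergraphs~\cite{ACKZ,CEH}. Spectral methods attain it~\cite{SZ,FSZ}. Where recovery below it is statistically possible, the evidence for hardness comes from restricted classes of algorithms, such as low-degree polynomials~\cite{SW}. For small communities the picture is different. Chin, Mossel, Sohn and Wein~\cite{CMSW} showed that polynomial-time recovery is possible below the KS bound once there are more than $\sqrt n$ communities on $n$ vertices; see also~\cite{CGV}. Kanade, Mossel and Schramm~\cite{KMS} had earlier found that the bound can be crossed when there are many communities and a constant fraction of the labels is revealed.

We show that for small communities the KS bound is still a computational threshold, namely the threshold for seed-set expansion in linear time. The results, which to our knowledge are new also for graphs, are as follows.
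\begin{itemize}
\item We give an algorithm that expands one seed into a constant fraction of its community of size $k$, with $o(k)$ errors. It takes time $O(k)$ above the KS bound and $O(k^{\theta/2})$ below it, provided that $k^\theta=o(n)$. In a uniform model where a vertex has on average $d$ neighbors, $a$ of them in its own community, the KS bound is $a^2=d$ and $\theta=\log d/\log a$.
\item We prove that below the KS bound every algorithm needs $\Omega(k^{\theta/2})$ queries. No complexity assumption is made, and computation between queries is free.
\item The algorithm uses only the clique-expansion, with edges labeled by hyperedge size. The lower bound allows full access to hyperedges. Tensor methods therefore cannot improve these two costs by more than a constant factor.
\item We determine the trade-off between the cost and the number of seeds, up to logarithmic factors.
\end{itemize}

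Several of the tools have a history. The algorithm looks for collisions between two explorations, as in bidirectional search~\cite{Pohl} and in the birthday arguments of property testing~\cite{GR}. Collisions also underlie sublinear spectral clustering oracles~\cite{GKLMS,KKW}, which assume clusters of small conductance. Chiplunkar et al.~\cite{CKKMP} proved query lower bounds beyond the birthday scale for testing clusterability. See also~\cite{WX} for a KS-type threshold connected with the birthday scale, and~\cite{BMOT} for exact recovery under query budgets. Our lower bound uses the Edwards--Sokal representation of the Potts model~\cite{ES}.

Section~\ref{sec:prelim} describes the access model. Section~\ref{sec:main} defines the hSBM and states the results. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:alg} constructs and analyzes the algorithm. Four lemmas are proved in the Supplement.

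\section{Preliminaries}\label{sec:prelim}

\subsection{Local access to hypergraphs}

Let $G$ be a hypergraph on $V=\{1,\dots,n\}$. Its \emph{clique-expansion} joins $v$ and $v'$ by an edge labeled $|e|$ for each hyperedge $e\supseteq\{v,v'\}$. In a uniform hypergraph the labels carry no information.

A \emph{query} at a vertex $z$ returns all hyperedges containing $z$. Any vertex may be queried, and queries may be adaptive. A vertex is \emph{touched} if it is a seed, has been queried, or lies in a returned hyperedge. A set of vertices is \emph{fresh} if it contains no queried vertex. The query at $z$ \emph{reveals} those hyperedges containing $z$ that were fresh just before it. We regard them as revealed one at a time, in lexicographic order. Running times include reading the answers, and arithmetic and table look-ups have unit cost.

A \emph{path} is a sequence $v_0,e_1,v_1,\dots,e_L,v_L$ in which the $e_i$ are distinct hyperedges and $v_{i-1},v_i$ are distinct vertices of $e_i$. Its \emph{type} is the word $(|e_1|,\dots,|e_L|)$.

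\subsection{Seed-set expansion}

An algorithm is given a seed set $S$ inside an unknown community $V_1$ of size about $k$. It makes queries and outputs a set $U$. We say that it \emph{fails} if, for every constant $c>0$,
\[
\P\big(|U|\le k/c \text{ and } |U\cap V_1|\ge ck\big)\longrightarrow 0\qquad(n\to\infty).
\]
It \emph{succeeds} if this probability stays bounded away from zero for some $c>0$. Algorithms may be randomized, and they know the parameters of the model.

\section{Characterization of the cost of seed-set expansion}\label{sec:main}

We use the hSBM of~\cite{CLM} with many blocks, bounded expected degree, hyperedges without repeated vertices, and possibly several hyperedge sizes.

\begin{definition}[Sparse hSBM]
Fix a finite set $I\subset\{2,3,\dots\}$ with largest element $\bar r$, and constants $a_r,b_r>0$ for $r\in I$ with $\sum_r a_r>1$. Let $K$ be the number of communities, $k=n/K$, and $S=\{1,\dots,s\}$. Put $\sigma(v)=1$ for $v\in S$, and let the other labels $\sigma(v)$ be independent and uniform on $\{1,\dots,K\}$. Write $V_c=\sigma^{-1}(c)$. Given $\sigma$, each set of $r\in I$ vertices is independently a hyperedge, with probability $p_r$ if $\sigma$ is constant on it and $q_r$ otherwise, where
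\[
q_r=\frac{b_r\,(r-2)!}{n^{r-1}},\qquad p_r=q_r+\frac{a_r\,(r-2)!}{k^{r-1}} .
\]
Throughout, $n\to\infty$, $K\to\infty$, $k\ge(\log n)^2$ and $1\le s=o(k)$.
\end{definition}

For $s=1$ this is the usual model, with an arbitrary vertex as the seed. We give the hyperedges hidden \emph{marks}. Given $\sigma$, an $r$-set is a \emph{background} hyperedge with probability $q_r$. If it is monochromatic, it is instead a \emph{planted} hyperedge with probability $p_r-q_r$. A vertex then has about $a_r$ neighbors through planted $r$-hyperedges and $b_r$ through background ones. The condition $\sum_r a_r>1$ says that a community has a giant component. A path is planted if all its hyperedges are.

\subsection{Mean-field exponents}

Put
\[
d_r=a_r+b_r,\qquad \lambda_r=\frac{a_r}{d_r}=\frac{p_r-q_r}{p_r+(K^{r-1}-1)q_r}.
\]
For $K=2$, the last expression is the PageRank parameter derived in~\cite{CLM} for the clique-expansion. Define $\tau>1$ and $\theta>1$ by
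\begin{equation}\label{eq:tau}
\sum_{r\in I} d_r\lambda_r^{\tau}=1,\qquad \theta=\frac{\tau}{\tau-1}.
\end{equation}
The model is \emph{above}, \emph{at} or \emph{below the KS bound} when $\sum_r d_r\lambda_r^2$ is larger than, equal to or smaller than one~\cite{CEH,FSZ}. These cases correspond to $\theta<2$, $\theta=2$ and $\theta>2$. With one hyperedge size, $\theta=\log d/\log a$.

For a word $u=(r_1,\dots,r_L)$ let $d(u)=\prod_i d_{r_i}$, and define $a(u)$ and $\lambda(u)$ in the same way.

\begin{lemma}\label{lem:words}
For $0<\epsilon\le1$,
\[
\sum_{u:\lambda(u)\ge\epsilon}d(u)=O(\epsilon^{-\tau}),\qquad \sum_{u:\lambda(u)\ge\epsilon}a(u)=O(\epsilon^{1-\tau}).
\]
\end{lemma}

Let $\delta_n=3k^{-1/4}+s/k$. Call $\sigma$ \emph{regular} if $\big||V_c|-k\big|\le\delta_nk$ for all $c$. By the Chernoff bound, this holds with high probability (w.h.p.). Given $\sigma$ and the marked history of any algorithm, the fresh sets keep their original, independent laws. In particular, for regular $\sigma$, the total size of the hyperedges revealed by a query has bounded conditional moments of every order.

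\begin{lemma}\label{lem:paths}
Condition on a regular $\sigma$ and on any marked history. Let $v,v'\in V$, and let $u$ be a nonempty word of length $O(\log(k/s))$. Among the paths of type $u$ from $v$ to $v'$ that consist of fresh hyperedges, the expected number of planted ones is $O(a(u)/k)\,\one\{\sigma(v)=\sigma(v')\}$. The expected number of the others is $O(d(u)/n)$.
\end{lemma}

These estimates suggest the answer. Following all paths with $\lambda(u)\ge\epsilon$ from a seed finds about $y=\epsilon^{1-\tau}$ members of its community, hidden among $y^\theta$ vertices. The members look like all other vertices until two branches of the search collide. This happens at $y\approx\sqrt k$, after $k^{\theta/2}$ queries.

\subsection{Upper and lower bounds}

Consider the Galton--Watson hypertree in which each vertex has $\mathrm{Poisson}(a_r/(r-1))$ hyperedges of size $r$ below it, each with $r-1$ children. Let $\rho>0$ be the probability that at least two children of the root have infinitely many descendants. For graphs, $\rho$ is the relative size of the $2$-core of a community. It tends to one as $\sum_ra_r$ grows. Define
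\[
\Phi=\begin{cases}k&\text{above the KS bound},\\ k\log(k/s)&\text{at the KS bound},\\ s\,(k/s)^{\theta/2}&\text{below the KS bound}.\end{cases}
\]

\begin{theorem}\label{thm:upper}
Assume that
\begin{equation}\label{eq:H}
s\,(k/s)^{\theta}=o(n).
\end{equation}
For every $\eta>0$ there is an algorithm that reads only the clique-expansion, runs in time $O(\Phi)$, and outputs a set $U$ with
\[
|U\cap V_1|\ge(\rho-\eta)k,\qquad |U\setminus V_1|=o(k)
\]
with probability at least $\rho-\eta$ for large $n$. If $s$ exceeds a constant depending on $\eta$ and the model, the probability is at least $1-\eta$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Every algorithm that makes at most $Q$ queries fails in each of the following cases:
\begin{enumerate}
\item[(a)] $Q=o(k)$;
\item[(b)] $s$ is bounded and $Q=o\big(\min\{k^{\theta/2},K\}\big)$;
\item[(c)] $Q\le s\min\{(k/s)^{\theta/2},K\}/(\log n)^{4\theta}$.
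\end{enumerate}
\end{theorem}

Condition~\eqref{eq:H} says that $(k/s)^{\theta-1}=o(K)$. If it holds and $\theta>2$, then $(k/s)^{\theta/2}=o(K)$, so $K$ can be dropped from (b) and (c). If $s=1$ and $k=o(\sqrt n)$, then $k=o(K)$, and~\eqref{eq:H} is automatic for $\theta<2$. The two theorems therefore give the following.

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item[(i)] Let $s=1$ and $k=o(\sqrt n)$. Above the KS bound, some algorithm succeeds in time $O(k)$. Below it, every algorithm that makes $O(k)$ queries fails.
\item[(ii)] Let $s$ be bounded, $k^\theta=o(n)$ and $\theta\neq2$. The time and the number of queries needed to succeed are both $\Theta(k^{\max\{1,\theta/2\}})$.
\item[(iii)] For every $s$ satisfying~\eqref{eq:H}, both are equal to $\max\{k,\,s(k/s)^{\theta/2}\}$ up to a factor $(\log n)^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
For graphs with $s=1$ and $K=n^\chi$, condition~\eqref{eq:H} is $d\lambda^{1/\chi}>1$. This is the signal-to-noise ratio proposed in~\cite{CMSW} as governing polynomial-time recovery for $\chi>1/2$; the algorithm given there requires $d\lambda^{1/\chi}>C(\log d)^2$. We claim no upper bound when~\eqref{eq:H} fails. We also leave open the logarithmic factors at the KS bound and for unbounded $s$.
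\end{remark}

\begin{remark}
For comparison with LPs, take a uniform model with one seed and $k^\theta=o(n)$. If $a^L=o(k)$, then by Lemma~\ref{lem:paths} only $o(k)$ members of $V_1$ lie within distance $L$ of the seed. Any generalized PageRank must therefore use walks of length $L\ge\log_a k-O(1)$. Heuristically, the LP vector of such a walk has about $d^L\gtrsim k^\theta$ nonzero entries. Below the KS bound, the optimal cost is the square root of $k^\theta$.
\end{remark}

\section{Proof of the lower bound}\label{sec:lower}

An adaptive algorithm learns both from the cycles it finds and from the absence of cycles. With many more than $k$ queries, it can also expect to find cycles in other communities. So we cannot simply couple its view with a tree. We instead bound the posterior probability that a given forest is planted, by cutting the forest and moving the pieces to other communities.

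We may assume that the algorithm is deterministic and queries exactly $Q$ distinct vertices $z_1,\dots,z_Q$. Its \emph{view} is the list of answers, without marks. Let $T_i$ be the set of touched members of $V_1$ after $i$ queries.

In all three cases $Q=o(n)$, so w.h.p.\ $\sigma$ is regular and at most $n/2$ vertices are ever touched. Given the marked history, the labels of the touched vertices and the community sizes, the labels of the untouched vertices are exchangeable. Hence, while $\sigma$ is regular and at most $n/2$ vertices are touched,
\begin{equation}\label{eq:guess}
\text{each untouched vertex lies in $V_1$ with conditional probability at most }4/K.
\end{equation}
An output of size $O(k)$ thus contains $o(k)$ untouched members of $V_1$ w.h.p. It remains to prove that $|T_Q|=o(k)$ w.h.p.

In case (a) this is immediate, since $O(s+Q)$ vertices are touched in expectation. In cases (b) and (c) we may then assume $Q\ge2s$. Put $g=s/\log n$. In case (b), choose $M$ with $Q^{1/\theta}=o(M)$ and $M=o(\sqrt k)$. In case (c), let $M=\sqrt{sk}/\log n$, and note that $Q\ge 2s$ forces $k/s\ge(\log n)^8$. In both cases
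\begin{equation}\label{eq:M}
s=o(M),\qquad M=o(k),\qquad \frac{M^2}{k}+\frac QK=o(\max\{1,g\}).
\end{equation}
We show that $|T_Q|\le M$ w.h.p.

\subsection{Defects}

A \emph{defect} is any of the following:
\begin{enumerate}
\item a query at an untouched member of $V_1$;
\item a background hyperedge, revealed at $z$, that contains a member of $V_1$ other than $z$;
\item a planted hyperedge inside $V_1$, revealed at $z$, that contains an already touched vertex other than $z$.
\end{enumerate}
A revealed planted hyperedge inside $V_1$ that is not a defect is \emph{clean}.

Consider the queries $z_i$ made while $|T_{i-1}|\le M$, with $\sigma$ regular and at most $n/2$ vertices touched. Each creates $O(1/K)$ defects of the first two kinds in expectation, by~\eqref{eq:guess} and the value of $q_r$. At most $M+1$ of these queries are in $V_1$, and each of those creates $O(M/k)$ defects of the third kind in expectation. The number of defects is an integer, so~\eqref{eq:M} and Markov's inequality show that
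\begin{equation}\label{eq:defects}
\text{w.h.p.\ the queries $z_i$ with $|T_{i-1}|\le M$ create at most $g$ defects in total.}
\end{equation}

Call $\sigma$ \emph{balanced} if it is regular and
\[
|V_1|\ge k-\frac{ks}{M},\qquad \frac1K\sum_c\big||V_c|-k\big|\le\frac{ks}M .
\]
This holds w.h.p., because $\sqrt{ks}=o(ks/M)$. The state after $i$ queries is \emph{good} if $\sigma$ is balanced, $|T_i|\le M$, and at most $g$ defects have occurred.

The \emph{record} of the state is a pair $(R,D)$. Here $D$ is the set of defects of the third kind, and $R\supseteq S$ is the set of vertices of $T_i$ that were not first touched by a clean hyperedge. In a good state $|D|\le\lfloor g\rfloor$ and $|R\setminus S|\le\bar r\lfloor g\rfloor$, so $|R|\le2s$. The number of pairs obeying these bounds is at most $(n+1)^{2\bar r\lfloor g\rfloor}=e^{O(s)}$, and we consider only such pairs.

An \emph{$R$-forest} is a family $F$ of sets with sizes in $I$ that can be built, starting from the vertex set $R$, by repeatedly adding a set that meets the current vertex set in exactly one vertex. Write $\lambda(F)=\prod_{e\in F}\lambda_{|e|}$. The clean hyperedges, taken in the order in which they are revealed, form an $R$-forest with vertex set $T_i$.

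\subsection{Switching}

\begin{lemma}\label{lem:switch}
Fix a view after $i$ queries, a pair $(R,D)$, and an $R$-forest $F$ of hyperedges in the view. Let $\mathcal E$ be the event that the state is good, its record is $(R,D)$, and all hyperedges of $F$ are clean. Then
\[
\P(\mathcal E\mid\text{view})\le e^{O(s)}\lambda(F).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the set of queried vertices, $E$ the set of hyperedges in the view, and $\omega\subseteq E$ the set of planted ones. Given the view, the law of $(\sigma,\omega)$ is supported on pairs in which $\sigma$ equals $1$ on $S$ and is constant on each $e\in\omega$. On such pairs it is proportional to
\[
\pi(\sigma,\omega)=e^{-H(\sigma)}\prod_{e\in\omega}\frac{p_{|e|}-q_{|e|}}{q_{|e|}}
=e^{-H(\sigma)}\prod_{e\in\omega}\frac{a_{|e|}}{b_{|e|}}K^{|e|-1}.
\]
Here $H(\sigma)$ accounts for the absent hyperedges. It is the sum of
\[
\gamma_{r}=\log\frac{1-q_r}{1-p_r}=O(k^{1-r})
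\]
over all monochromatic $r$-sets, $r\in I$, that meet $Z$ and are not in $E$.

Take $(\sigma,\omega)\in\mathcal E$ and $F'\subseteq F$, and put $\omega'=\omega\setminus(D\cup F')$. The hyperedges of $\omega\setminus D$ that meet $T_i$ are the clean ones, and they form an $R$-forest. Hence exactly $\sum_{e\in F'}(|e|-1)$ connected components of $\omega'$ lie in $T_i$ and miss $R$, counting single vertices as components. Give each of them an independent uniform label, and call the resulting labeling $\sigma'$. The following estimate is proved in Supplement~\ref{app:energy}.

\begin{lemma}\label{lem:energy}
Averaging over the new labels, $\E H(\sigma')\le H(\sigma)+O(s)$.
\end{lemma}

The number of relabelings cancels the powers of $K$ lost by removing $F'$. Removing $D$ costs a factor $n^{-O(\lfloor g\rfloor)}=e^{-O(s)}$. Jensen's inequality therefore gives
\[
\sum_{\sigma'}\pi(\sigma',\omega')\ge e^{-O(s)}\,\pi(\sigma,\omega)\prod_{e\in F'}\frac{b_{|e|}}{a_{|e|}} .
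\]
Summing over $F'\subseteq F$ turns the last product into $\prod_{e\in F}(1+b_{|e|}/a_{|e|})=1/\lambda(F)$.

No pair $(\sigma',\omega')$ is produced twice. Indeed, $F'=F\setminus\omega'$ and $\omega=\omega'\cup D\cup F$. The set $T_i$ is the union of the components of $\omega$ that meet $R$, and $\sigma$ equals $1$ on $T_i$ and $\sigma'$ elsewhere. So the total mass of $\pi$ is at least $e^{-O(s)}\pi(\mathcal E)/\lambda(F)$.
\end{proof}

\subsection{Counting the queries inside the community}

Let $X$ be the number of indices $j\le Q$ such that the state after $j-1$ queries is good and $z_j\in T_{j-1}$. We bound $\E X^m$, with $m=1$ in case (b) and $m=s$ in case (c).

A \emph{pointed $R$-forest} consists of an $R$-forest $F$ and vertices $v_1,\dots,v_m$ such that $F$ is the union of its paths from $R$ to these vertices. Suppose that $j_1,\dots,j_m$ are all counted by $X$, and let $i=\max_l j_l-1$. The state after $i$ queries is good, with some record $(R,D)$. The clean paths from $R$ to $z_{j_1},\dots,z_{j_m}$ form a pointed $R$-forest $F$.

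This forest is determined by $R$, the indices, and the view after $i$ queries. To find it, repeatedly pass from a vertex outside $R$ to the hyperedge that first touched it, and then to the vertex at which that hyperedge was revealed. We can therefore apply Lemma~\ref{lem:switch} for each tuple of indices and each pair $(R,D)$. There are $Q^m$ tuples, and different tuples give different pointed forests. Thus, for any $\epsilon\in(0,1)$,
\begin{equation}\label{eq:moment}
\E X^m\le e^{O(s)}\Big((\epsilon Q)^m+\max_R\E\,\Sigma_R\Big),
\end{equation}
where $\Sigma_R$ is the sum of $\lambda(F)$ over all pointed $R$-forests in $G$ with $\lambda(F)\ge\epsilon^m$. The quantity $\Sigma_R$ does not depend on the algorithm.

The labels outside $R$ are independent and uniform. So a given $R$-forest is present in $G$ with probability $\prod_{e\in F}\bar p_{|e|}$, where
\[
\bar p_r=q_r+K^{1-r}(p_r-q_r)=\frac{d_r(r-2)!}{n^{r-1}}.
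\]
A pointed forest is built from $m$ branches. The $l$th branch is a possibly empty path on new vertices, leading from a vertex of the current forest to $v_l$. A step through an $r$-set can be chosen in at most $n^{r-1}/(r-2)!$ ways. Hence the branches of type $u$ from a given vertex contribute a factor at most $d(u)$ to the expected count.

For $m=1$, Lemma~\ref{lem:words} gives $\E\Sigma_R=O(s\epsilon^{1-\tau})$.

For $m=s$, let $\ell=\lceil\log\epsilon/\log\max_r\lambda_r\rceil$. If $\lambda(F)\ge\epsilon^m$, then $|F|\le m\ell$ and $\lambda(F)\le\epsilon^{m(1-\tau)}\lambda(F)^\tau$. Each branch has $O(s\ell)$ possible starting vertices. The lengths of the branches can be chosen in at most $\binom{m\ell+m}{m}\le(e(\ell+1))^m$ ways. By~\eqref{eq:tau}, the sum of $d(u)\lambda(u)^\tau$ over the words of any given length is one. Therefore $\E\Sigma_R\le(Cs\ell^2\epsilon^{1-\tau})^m$ for a constant $C$.

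Take $\epsilon=(s/Q)^{1/\tau}$, so that $\epsilon Q=s\epsilon^{1-\tau}=s(Q/s)^{1/\theta}$ and $\ell=O(\log n)$. In both cases $s/m$ is bounded, and~\eqref{eq:moment} gives
\[
(\E X^m)^{1/m}=\begin{cases}O(Q^{1/\theta})&\text{in case (b)},\\[2pt] O\big(s(Q/s)^{1/\theta}\log^2n\big)=O\big(\sqrt{sk}/\log^2 n\big)&\text{in case (c)}.\end{cases}
\]
Both bounds are $o(M)$. So there is $M_0=o(M)$ such that $X\le M_0$ w.h.p.

Suppose that $\sigma$ is balanced, the event in~\eqref{eq:defects} holds, $X\le M_0$, and $|T_j|$ exceeds $M$ for the first time at step $j$. All earlier states are good. Hence at most $M_0+g$ of the first $j$ queries are in $V_1$. All but at most $2s$ vertices of $T_j$ lie in hyperedges revealed by these queries. However, the hyperedges revealed by the first $M_0+g$ queries in $V_1$ have expected total size $o(M)$. By Markov's inequality, this scenario has probability $o(1)$. Thus $|T_Q|\le M=o(k)$ w.h.p., which proves Theorem~\ref{thm:lower}. \qed

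\section{Construction of an optimal expansion method}\label{sec:alg}

We grow two regions from two sets of sources until they overlap. A vertex on the boundary of the first region that is adjacent to the second is very likely in $V_1$. It has not been queried, so it can serve as a new source. With more sources, the next round needs less depth. Below the KS bound the first round dominates the cost, and above it the last round does.

Throughout this section we assume~\eqref{eq:H} and condition on a regular $\sigma$.

\subsection{One round}

Let $A$ and $B$ be disjoint sets of touched, unqueried vertices, called \emph{sources}. For an integer $t$ with $s/3\le t\le k$, and a large constant $\Lambda$, put
\[
y=\Lambda\sqrt{k/t},\qquad \epsilon=y^{-1/(\tau-1)},\qquad x=(t/k)^{1/4}.
\]
Then $\epsilon^{1-\tau}=y$ and $\epsilon^{-\tau}=y^\theta$.

\medskip\noindent\textsc{Grow}$(A)$. Give each vertex of $A$ weight $1$. While some unqueried vertex $z$ has received a weight $w(z)\ge\epsilon$ in this call, query it. Give each previously untouched neighbor of $z$ the weight $w(z)\lambda_r$, where $r$ is the label of the first listed edge joining it to $z$. The vertices that receive a weight below $\epsilon$ are the \emph{leaves}.

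\medskip\noindent\textsc{Meet}$(A,B,t)$. Run \textsc{Grow}$(A)$ and then \textsc{Grow}$(B)$. Return the leaves of the first call that are adjacent to a vertex outside $B$ that was queried in the second call.

\medskip
The returned vertices are touched and unqueried. Let $\nu(A,B)=\sum_{c\ne1}|A\cap V_c|\,|B\cap V_c|$.

\begin{lemma}\label{lem:sound}
Given the marked history before \textsc{Meet}$(A,B,t)$, the following hold in expectation.
\begin{enumerate}
\item[(i)] The hyperedges revealed have total size $O((|A|+|B|)y^\theta)$.
\item[(ii)] The number of newly touched members of $V_1$ is $O((|A|+|B|)y)$.
\item[(iii)] The number of returned vertices outside $V_1$ is $O\big(|A||B|y^{2\theta}/n+\nu(A,B)y^2/k\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $e$ is revealed at $z$, each vertex of $e\setminus\{z\}$ is the end of a path from a source whose type $u$ has $\lambda(u)\ge\epsilon\min_r\lambda_r$. The hyperedges of this path were all revealed in the same call. Lemmas~\ref{lem:words} and~\ref{lem:paths} now give (i). They also bound the quantity in (ii) by $O((|A|+|B|)(y+y^\theta/K))$, and $y^{\theta-1}=o(K)$ by~\eqref{eq:H}.

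A returned vertex lies in a hyperedge revealed in the second call, because its queried neighbor was untouched when that call began. It is therefore the end of one such path from $A$ and one from $B$, with no hyperedge in common. Together they form a path from $A$ to $B$. If the vertex is outside $V_1$, this path is either not planted or planted inside another community. Summing Lemma~\ref{lem:paths} over both ends and both types gives (iii).
\end{proof}

\begin{lemma}\label{lem:grow}
There are constants $\Lambda,\delta_0,C>0$, depending only on the model, for which the following holds. Suppose that $s/3\le t\le\delta_0k$, that $A$ and $B$ each contain at least $t/2$ members of $V_1$, and that at most $xk/2$ members of $V_1$ are touched. Then, with conditional probability at least
\[
1-C\Big(\frac1t+x\log\frac1x+x\,\frac{|A|+|B|}t\Big),
\]
\textsc{Meet}$(A,B,t)$ returns at least $32t$ vertices and ends with at most $xk$ members of $V_1$ touched.
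\end{lemma}

The proof is in Supplement~\ref{app:grow}. From now on $\Lambda$ is fixed.

\subsection{The algorithm}

The algorithm uses a small constant $\delta\le\delta_0$ and large constants $t_*,L,h,N$, chosen in this order depending on $\eta$.

\begin{enumerate}
\item \emph{Start.} If $s\ge2t_*$, let $t_0=\lfloor s/2\rfloor$ and take disjoint sets $A_0,B_0\subseteq S$ of size $t_0$.

Otherwise let $t_0=t_*$, and run a breadth-first search from vertex $1$, querying the vertices at depth less than $h$. Give up if more than $N$ vertices are touched. For each neighbor of vertex $1$, let $A_0$ be its descendants at depth $h$, and let $B_0$ be the other vertices at depth $h$. Perform steps 2 and 3 for each neighbor separately, each time starting from the history at the end of the search. Output the union of the results.

\item \emph{Rounds.} For $j=0,1,\dots$, while $t_j=16^jt_0\le\delta k$, run \textsc{Meet}$(A_j,B_j,t_j)$. If it returns fewer than $32t_j$ vertices, end this run with empty output. Otherwise take disjoint sets $A_{j+1},B_{j+1}$ of returned vertices, each of size $t_{j+1}$.

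\item \emph{Finish.} Let $A$ be the last of the sets $A_j$, so that $\delta k<|A|\le16\delta k$. Consider the self-avoiding walks in the clique-expansion with between $2$ and $L$ steps, with both ends in $A$, and with interior vertices that were untouched at the end of step 2. Output $A$ and all vertices of these walks.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{The start.} If $s\ge2t_*$, then $\nu(A_0,B_0)=0$, and the hypotheses of Lemma~\ref{lem:grow} hold in round $0$ for large $n$.

Suppose that $s<2t_*$. Until the search gives up, w.h.p.\ it reveals a hypertree that avoids the other seeds, and in which two vertices share a label only if the path between them is planted. Indeed, each of its at most $N$ queries violates this with probability $O(N/k+N/K)$. A path in this hypertree from $A_0$ to $B_0$ uses a hyperedge containing vertex $1$. Hence w.h.p.\ $\nu(A_0,B_0)=0$ in every run.

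The planted component of vertex $1$, up to depth $h$, converges in law to the Galton--Watson hypertree that defines $\rho$. The generation sizes of a surviving supercritical branching process tend to infinity. So for large $h$, and then large $N$, the following has probability at least $\rho-\eta/2$: the search does not give up, and two neighbors of vertex $1$ each have at least $t_*$ descendants in $V_1$ at depth $h$. On this event, the hypotheses of Lemma~\ref{lem:grow} hold in round $0$ of at least one run. There are at most $N$ runs, so we can analyze them one at a time.

\paragraph{Wrong sources.} Put $\zeta_j=t_j(k/t_j)^\theta/n$. This sequence decreases geometrically, and $\zeta_0=o(1)$ by~\eqref{eq:H}. For $j\ge1$ let $f_j=|(A_j\cup B_j)\setminus V_1|$.

Suppose that $\nu(A_j,B_j)\le t_j^2\zeta_j$, as is the case for $j=0$. Since $|A_j|,|B_j|=O(t_j)$, Lemma~\ref{lem:sound}(iii) gives $\E f_{j+1}=O(t_j\zeta_j)$. So $f_{j+1}\le t_{j+1}\sqrt{\zeta_{j+1}}$, except with probability $O(\sqrt{\zeta_j})$. This in turn implies $\nu(A_{j+1},B_{j+1})\le t_{j+1}^2\zeta_{j+1}$. By induction, w.h.p.
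\begin{equation}\label{eq:false}
f_j\le t_j\sqrt{\zeta_j}=o(t_j)\quad\text{for every $j\ge1$ that the run reaches.}
\end{equation}

\paragraph{Progress.} The values $x_j=(t_j/k)^{1/4}$ double in each round. Together with~\eqref{eq:false}, the conclusion of Lemma~\ref{lem:grow} in one round therefore gives its hypotheses in the next. The failure probabilities sum to
\[
O\big(1/t_*+\delta^{1/4}\log(1/\delta)\big)+o(1),
\]
which is below $\eta/4$ for suitable $\delta$ and $t_*$. Outside this event, a run that starts under the hypotheses of Lemma~\ref{lem:grow} reaches step 3 with $|A\cap V_1|\ge\delta k/2$ and with at most $\delta^{1/4}k$ members of $V_1$ touched.

\paragraph{Vertices found.} In such a run, let $V'$ consist of $\lfloor\delta k/2\rfloor$ vertices of $A\cap V_1$, which we call \emph{flagged}, and $\lfloor(1-2\delta^{1/4})k\rfloor$ untouched members of $V_1$. Then $|V'|/k\to\kappa=1-2\delta^{1/4}+\delta/2$.

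All subsets of $V'$ are fresh, so the planted hyperedges inside $V'$ form an Erd\H{o}s--R\'enyi hypergraph. The bounded-radius neighborhoods of two random vertices in it converge to independent Galton--Watson hypertrees, with parameters $\kappa^{r-1}a_r$ and independent flags of positive probability. By Chebyshev's inequality, the empirical distribution of neighborhoods converges in probability to the same limit.

Suppose that the neighborhood of $v$ is a hypertree, and that the subtrees of two children of $v$ each contain a flag within distance $L/2$ of $v$. Then $v$ is output: either it is flagged, or it lies on the walk joining the nearest flags in these two subtrees. An infinite subtree contains a flag almost surely. The survival probability, and hence $\rho$, is continuous in the parameters. For small $\delta$, and then large $L$, the output thus contains at least $(\rho-\eta)k$ members of $V_1$ w.h.p.

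\paragraph{Errors.} Every step of a walk in step 3 has an untouched end, so it uses a hyperedge that was fresh at the end of step 2. Consider the radius-$L$ neighborhood of a source in these hyperedges. Its size has bounded moments of all orders, and it fails to be a hypertree with probability $O(1/k)$. By the Cauchy--Schwarz inequality, the sources for which it fails account for $O(\sqrt k)$ output vertices in expectation.

A self-avoiding walk from any other source uses each hyperedge only in consecutive steps. Its vertices therefore lie in the hyperedges of a path of length at most $L$ between two sources. If one of these vertices is outside $V_1$, the path is either not planted or planted in another community. By Lemma~\ref{lem:paths} and~\eqref{eq:false}, the expected number of such paths is
\[
O\big(k^2/n+|A\setminus V_1|^2/k\big)=o(k).
\]
Thus w.h.p.\ every run outputs $o(k)$ vertices outside $V_1$.

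\paragraph{Running time.} Within a run, each revealed hyperedge contributes to at most $\bar r$ answers. Step 3 enumerates $O(k)$ walks in expectation, by the moment bound just used. By Lemma~\ref{lem:sound}(i), the expected total time is
\[
O\Big(k+\sum_{j:\,t_j\le\delta k}t_j\,(k/t_j)^{\theta/2}\Big).
\]
The terms of the sum form a geometric sequence with ratio $16^{1-\theta/2}$. The last term dominates if $\theta<2$, all terms equal $k$ if $\theta=2$, and the first term dominates if $\theta>2$. In each case the total is $O(\Phi)$. Stopping the algorithm after a large multiple of $\Phi$ steps adds at most $\eta/8$ to its failure probability. This proves Theorem~\ref{thm:upper}. \qed

\appendix
\section*{Supplement}

\section{Proofs of Lemmas~\ref{lem:words} and~\ref{lem:paths}}

For Lemma~\ref{lem:words}, let $r_1,r_2,\dots$ be independent with $\P(r_i=r)=d_r\lambda_r^\tau$, and put $w_L=\lambda_{r_1}\cdots\lambda_{r_L}$. For $\beta\in\{0,1\}$,
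\[
\sum_{u:\lambda(u)\ge\epsilon}d(u)\lambda(u)^\beta=\E\sum_{L\ge0}w_L^{\beta-\tau}\,\one\{w_L\ge\epsilon\}\le\frac{\epsilon^{\beta-\tau}}{1-(\max_r\lambda_r)^{\tau-\beta}} .
\]
The inequality holds because the nonzero terms grow at least geometrically in $L$, and the last one is at most $\epsilon^{\beta-\tau}$. Since $a(u)=d(u)\lambda(u)$, both bounds follow.

For Lemma~\ref{lem:paths}, define $n\times n$ matrices by
\[
\Pi_{vv'}=\frac{\one\{\sigma(v)=\sigma(v')\}}{|V_{\sigma(v)}|},\qquad J_{vv'}=\frac1n.
\]
For $v\ne v'$, the expected number of fresh planted $r$-hyperedges containing both is at most $(1+\delta_n)^{\bar r}a_r\Pi_{vv'}$. For background hyperedges it is at most $b_rJ_{vv'}$. Distinct fresh sets are independent, so the expected numbers of paths of type $u=(r_1,\dots,r_L)$ are bounded by the entries of
\[
(1+\delta_n)^{\bar rL}\prod_{i=1}^L(a_{r_i}\Pi+b_{r_i}J)=(1+\delta_n)^{\bar rL}\big(a(u)\Pi+(d(u)-a(u))J\big).
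\]
Here we used $\Pi^2=\Pi$ and $\Pi J=J\Pi=J^2=J$. The first term accounts for the planted paths and the second for the others. The prefactor is $1+o(1)$, because $\delta_n\log(k/s)\to0$. \qed

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

Let $Y\subseteq T_i$ be the set of relabeled vertices, and let $m_0=|Y\cap Z|\le M$. Only sets that meet both $Y$ and $Z$ contribute to $H(\sigma')-H(\sigma)$. Fix $r\in I$.

Under $\sigma$, any set formed by one vertex of $Y\cap Z$ and $r-1$ untouched members of $V_1$ is monochromatic and not in $E$. Since $\sigma$ is balanced, the number of these sets is at least
\[
m_0\binom{|V_1|-|T_i|}{r-1}\ge \frac{m_0k^{r-1}}{(r-1)!}\Big(1-O\Big(\frac sM+\frac Mk\Big)\Big).
\]

Under $\sigma'$, the monochromatic $r$-sets that meet both $Y$ and $Z$ are of three kinds.
\begin{enumerate}
\item The set has exactly one vertex in $Y$, and this vertex is in $Z$. Its new label is uniform, so the expected number of such sets is at most
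\[
\frac{m_0}{K}\sum_c\frac{|V_c|^{r-1}}{(r-1)!}\le\frac{m_0k^{r-1}}{(r-1)!}\Big(1+O\Big(\frac sM\Big)\Big).
\]
The inequality uses $|V_c|\le2k$ and the bound on $\sum_c\big||V_c|-k\big|$.
\item The set has exactly one vertex in $Y$, and this vertex is not in $Z$. Then it contains a vertex of $Z\setminus Y$ with the same label. The expected number of such sets is at most $MQ(2k)^{r-2}/K$.
\item The set has at least two vertices in $Y$. There are at most $M^2(2k+M)^{r-2}$ such sets.
\end{enumerate}
The leading terms cancel. Multiplying by $\gamma_r=O(k^{1-r})$ and summing over $r$ gives
\[
\E H(\sigma')-H(\sigma)\le O\Big(s+\frac{M^2}k+\frac Mk\cdot\frac QK\Big),
\]
which is $O(s)$ by~\eqref{eq:M}. \qed

\section{Proof of Lemma~\ref{lem:grow}}\label{app:grow}

Stop the procedure as soon as more than $xk$ members of $V_1$ are touched. Since $ty/k=\Lambda x^2$, Lemma~\ref{lem:sound}(ii) and Markov's inequality show that this happens with probability $O(\Lambda x(|A|+|B|)/t)$. Note that $\delta_n\le6x$ and $1/k\le x$. The constants $c_1,c_2>0$ below do not depend on $\Lambda$.

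\paragraph{Many leaves.} Consider either call of \textsc{Grow}. Choose $\lceil t/2\rceil$ of its sources in $V_1$ and call them \emph{true}. A vertex that receives its weight from a true vertex through a planted hyperedge is also true. Let $W$ be the sum of $w(v)^{\tau-1}$ over the true, unqueried vertices. Initially $W=\lceil t/2\rceil$.

A query at a true vertex $z$ replaces the term $w(z)^{\tau-1}$ by $\xi\,w(z)^{\tau-1}$, where $\xi\ge0$ has bounded conditional second moment. Before the stop, there are at least $(1-O(x))k^{r-1}/(r-1)!$ sets $e$ formed by $z$ and $r-1$ untouched members of $V_1$. Each is planted with probability $p_r-q_r$. Independently, with probability $1-O(1/k)$, no other hyperedge revealed at $z$ meets $e\setminus\{z\}$. When both events occur, $e$ contributes $(r-1)\lambda_r^{\tau-1}$ to $\xi$. By~\eqref{eq:tau}, the conditional mean of $\xi$ is at least
\[
(1-O(x))\sum_r a_r\lambda_r^{\tau-1}=1-O(x).
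\]
Hence the change in $W$ is at least a martingale minus $O(x)\sum_zw(z)^{\tau-1}$, where the sum runs over the queried true vertices. The martingale has variance $O\big(\E\sum_zw(z)^{2\tau-2}\big)$.

Each such $z$ ends a planted path from a true source, whose type $u$ satisfies $w(z)=\lambda(u)\ge\epsilon$. Lemma~\ref{lem:paths} gives
\begin{align*}
\E\sum_zw(z)^{\tau-1}&\le O(t)\sum_{u:\lambda(u)\ge\epsilon}d(u)\lambda(u)^{\tau}=O\big(t\log(1/\epsilon)\big),\\
\E\sum_zw(z)^{2\tau-2}&\le O(t)\sum_{L\ge0}\Big(\sum_r d_r\lambda_r^{2\tau-1}\Big)^L=O(t).
\end{align*}
We apply Markov's inequality to the drift and Chebyshev's inequality to the martingale. Except with probability $O(1/t+x\log(1/\epsilon))$, the call is either stopped or ends with $W\ge t/4$. A leaf contributes less than $\epsilon^{\tau-1}=1/y$ to $W$, so in the latter case the call has at least $ty/4$ true leaves.

\paragraph{Many queries.} Each query creates a number of true vertices with bounded conditional mean and variance. So for some $c_1>0$, the first $\lceil 2c_1ty\rceil$ queries at true vertices of the second call create fewer than $ty/4$ true vertices, except with probability $O(1/t)$. Take $\Lambda\ge\max\{256,1/c_1\}$, so that $t\le c_1ty$. Outside the exceptional events, the second call then queries at least $c_1ty$ true vertices outside $B$.

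\paragraph{Many collisions.} Suppose that the first call has at least $ty/4$ true leaves. Say that a leaf is \emph{hit} once it is adjacent to a vertex outside $B$ queried in the second call. While fewer than $32t$ leaves have been hit, at least $ty/8$ true leaves have not.

Consider a query at a true vertex $z\notin B$ before the stop, and fix $r\in I$. The sets formed by $z$, one of these leaves, and $r-2$ untouched members of $V_1$ are fresh and monochromatic. For small $\delta_0$ there are $\Omega(tyk^{r-2})$ of them, and $ty/k\le1$. So the query hits a new leaf with conditional probability at least $c_2ty/k$.

It follows that the probability of making $c_1ty$ such queries before the stop, while hitting fewer than $32t$ leaves, is at most
\[
\P\big(\mathrm{Bin}(\lceil c_1ty\rceil,\,c_2ty/k)<32t\big).
\]
The mean of this binomial variable is at least $c_1c_2\Lambda^2t$. Choose $\Lambda$ so that $c_1c_2\Lambda^2\ge64$, and then choose $\delta_0$ small enough. By Chebyshev's inequality the probability is $O(1/t)$. With $\Lambda$ fixed, $\log(1/\epsilon)=O(\log(1/x))$. Adding up the exceptional probabilities proves the lemma. \qed

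\end{document}
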